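# A Maximal Liftable Class for First-Order Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference aims to compute the partition function of a relational model in time polynomial in the number of individuals. Kazemi, Kimmig, Van den Broeck and Poole proved this possible for the classes $S^2FO^2$ and $S^2RU$, which admit two-literal clauses on a binary predicate. Later work did the same for two-variable logic with counting and for the uniform one-dimensional fragment. We generalize all of these results. Our class of *anchored* theories admits predicates of any arity, any number of variables, and nested counting quantifiers. It is defined by excluding two patterns of shared variables, which we call *triangles* and *drifts*. We prove that every anchored theory is domain-liftable, and that every other pattern supports a theory whose weighted model count is $\#P_1$-hard. Thus, unless $\#P_1\subseteq FP$, no larger liftable class can be defined by such patterns.

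## 1 Introduction

A statistical relational model describes a large probability distribution by a few first-order rules. Lifted inference [10] exploits the fact that these rules treat individuals alike. Many inference tasks reduce to weighted first-order model counting (WFOMC) [17], and a theory is called *domain-liftable* when its WFOMC takes time polynomial in the number of individuals [15].

The first liftable classes were the two-variable fragment $FO^2$ [15, 16] and the recursively unary theories $RU$ [6]. Three variables already allow $\#P_1$-hard counts [2]. The main theorem of Kazemi et al. [5] enlarges the two classes to $S^2FO^2$ and $S^2RU$. It adds clauses made of two literals of one binary predicate $\mathsf S$, provided that $\mathsf S$ meets no other non-unary literal elsewhere. That paper asks for larger classes and, eventually, a dichotomy.

Since then, Kuusisto and Lutz [8] have lifted the uniform one-dimensional fragment $U_1$, which allows all arities, and have classified the quantifier prefixes. Kuželka [9] lifted $C^2$, the two-variable fragment with counting quantifiers, and Sun et al. [12] added modular counting. A separate line of work extends $C^2$ by particular axioms, such as a linear order; see [14].

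This paper determines how far the theorem of [5] extends if one looks only at which atoms occur together in a sentence. Theorem 1 gives a liftable class that strictly contains $S^2FO^2$, $U_1$, and $C^2$ with modular counting. It also yields the result for $S^2RU$. The class has no restriction on arity or on the number of literals, and constrained predicates may interact. Theorem 2 shows that all remaining patterns are hard.

The algorithm builds on known tools: lifted case-analysis, lifted decomposition [13, 17], and the removal of quantifiers by auxiliary weights [9, 16]. Our contribution there is a structural lemma showing that, after one rewriting step, these tools apply at every level of the recursion. The lower bound reduces from the hardness of two linear orders, due to Kuang et al. [7]. Its main step forces a relation to be a linear order using only first and second moments of degrees.

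## 2 Background and Notation

We use the vocabulary of [5]. **Logical variables (LVs)** range over a **population** $\Delta$ of $n$ individuals. A **parametrized random variable (PRV)** is an atom $\mathsf F(t_1,\dots,t_r)$, whose arguments may repeat. We write $\mathrm{lv}(a)$ for the set of LVs of a PRV $a$. We call $a$ **wide** if $|\mathrm{lv}(a)|\ge2$, and **narrow** otherwise.

**Formulas** are built from PRVs and equalities by Boolean connectives and **counting quantifiers** $\exists^M\bar y\,\varphi$. Here $M\subseteq\mathbb N$ is ultimately periodic, and the formula says that the number of tuples $\bar y$ satisfying $\varphi$ lies in $M$. This covers $\exists$, $\forall$, $\exists^{\le k}$ and modular counting. A **theory** is a finite set of sentences $\forall\bar x:\varphi$, where $\bar x$ may be empty. It is **universal** if every $\varphi$ is quantifier-free.

Two LVs may denote the same individual. The convention of [5], where they may not, is expressed with equalities. Input theories contain no constants; as usual, these are first shattered into predicates of lower arity.

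### 2.1 Weighted Model Counts and Domain-Liftability

Each predicate has one rational weight for its true ground atoms and one for its false ground atoms. The WFOMC of $T$ is the sum, over the models of $T$, of the product of these weights. Let $|\mathsf F|$ be the number of true ground atoms of $\mathsf F$ in a model. The **generating polynomial** of $T$ is
$$G_T(n)=\sum_{I\models T}\ \prod_{\mathsf F}X_{\mathsf F}^{|\mathsf F|}.$$
For fixed $T$, its degree and the bit length of its coefficients are polynomial in $n$. By evaluation and interpolation, computing $G_T(n)$ is polynomial-time equivalent to computing the WFOMC for given weights.

**Definition 1.** As in [9], a theory is **domain-liftable** if its WFOMC is computable in time polynomial in $n$ and in the bit length of the weights. As in [7], it is **$\#P_1$-hard** if every $\#P$ function with unary input is computable in polynomial time from an oracle for its WFOMC, where each query specifies $n$ and the weights.

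Cardinality constraints are handled by selecting monomials of $G_T(n)$. So are several populations of given sizes: mark them by unary predicates and force ill-typed atoms to be false.

We use the following known result.

**Fact 1** ([7, Theorem 3.5]). There is an $FO^2$ sentence, with predicates of arity at most two, whose WFOMC is $\#P_1$-hard when two distinguished predicates are required to be linear orders.

### 2.2 Removing Quantifiers

Take an innermost quantified subformula $\exists^M\bar y\,\psi$ with free LVs $\bar x$. Replace it by a fresh PRV $\mathsf P(\bar x)$ and, with $\mathsf R$ also fresh, add the sentences
$$\forall\bar x,\bar y:\ \mathsf R(\bar x,\bar y)\Leftrightarrow\psi,$$
$$\forall\bar x:\ \mathsf P(\bar x)\Leftrightarrow\exists^M\bar y\,\mathsf R(\bar x,\bar y).\tag{1}$$
Doing this for all quantifiers other than the leading $\forall\bar x$ of each sentence gives the **flat form** of the theory. Each model extends uniquely to the fresh predicates. The next lemma is a variant of the reductions in [9, 16] that keeps track of which PRVs are introduced.

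**Lemma 1.** A sentence of the form (1) can be replaced by universal sentences that use only $\mathsf P(\bar x)$, $\mathsf R(\bar x,\bar y)$ and fresh copies of these two PRVs, so that the old generating polynomial is computable from the new one in polynomial time. This remains true under any further condition on the old predicates. It also remains true if LVs range over pairwise distinct individuals of a subset of $\Delta$.

## 3 Patterns, Triangles and Drifts

A **frame** is a finite set of PRVs, and a **pattern** is a finite set of frames. The pattern of a theory has one frame for each sentence of its flat form, consisting of the PRVs in that sentence. Connectives and equalities are ignored.

Let $*$ be a dummy constant. An **instance** of a frame is obtained by substituting an LV or $*$ for each LV. Different LVs may receive the same value.

**Definition 2.** Let $\Pi$ be a pattern.

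- A **triangle** consists of three PRVs in one instance of a frame, with LV sets $\{x,y\}$, $\{y,z\}$ and $\{x,z\}$ for distinct $x,y,z$.
- Two PRVs are **adjacent** if they lie in one instance of a frame and share at least two LVs.
- A **drift** is a sequence $a_0,\dots,a_m$ with $m\ge1$, in which consecutive PRVs are adjacent and $\mathrm{lv}(a_0)\cap\mathrm{lv}(a_m)=\emptyset$.

**Example 1.** The transitivity clause has a triangle. The frames $\{\mathsf S(x,y),\mathsf S(x,y')\}$ and $\{\mathsf S(x,y),\mathsf S(x',y)\}$, which occur in $S^2FO^2$, have neither a triangle nor a drift. Making these two clauses soft adds the weighted PRVs $\mathsf A_1(x,y,y')$ and $\mathsf A_2(x,x',y)$ to the frames. This creates the drift
$$\mathsf S(x,y),\quad \mathsf A_1(x,y,y'),\quad \mathsf S(x,y'),\quad \mathsf A_2(x,x',y'),\quad \mathsf S(x',y').$$

## 4 Anchored Theories: A Maximal Domain-Liftable Class

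**Definition 3.** A pattern is **anchored** if it has no triangle and no drift. A theory is anchored if its pattern is.

**Theorem 1.** Every anchored theory is domain-liftable.

A universal theory **conforms** to $\Pi$ if each predicate occurring in its wide PRVs can be declared a copy of a predicate of $\Pi$, so that the wide PRVs of each sentence are copies of PRVs in one frame. A predicate may have several copies. Narrow PRVs, equalities and connectives are unrestricted.

A triangle or drift of a conforming theory maps to one of $\Pi$. Hence every theory conforming to an anchored pattern is anchored.

**Theorem 2.** If $\Pi$ is not anchored, then some universal clausal theory conforming to $\Pi$ is $\#P_1$-hard.

So, unless $\#P_1\subseteq FP$, all theories conforming to $\Pi$ are domain-liftable if and only if $\Pi$ is anchored.

**Example 2.** Kazemi et al. [5] assign volunteers to jobs once. Consider instead a schedule over many days $d$. Each day's assignment is a matching, nobody works on more than three days, and every job is staffed on at least two days. In addition, a volunteer who is called by someone working that day is more likely to work.
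$$\begin{aligned}
&\forall d,v,j,j':\ j=j'\vee\neg\mathsf{Assigned}(d,v,j)\vee\neg\mathsf{Assigned}(d,v,j')\\
&\forall d,v,v',j:\ v=v'\vee\neg\mathsf{Assigned}(d,v,j)\vee\neg\mathsf{Assigned}(d,v',j)\\
&\forall d,v:\ \mathsf{Works}(d,v)\Leftrightarrow\exists j\,\mathsf{Assigned}(d,v,j)\\
&\forall v:\ \exists^{\le3}d\ \mathsf{Works}(d,v)\\
&\forall j:\ \exists^{\ge2}d\ \exists v\,\mathsf{Assigned}(d,v,j)\\
&\forall d,v,v':\ \mathsf{Aux}(d,v,v')\Leftrightarrow\big(\mathsf{Works}(d,v)\wedge\mathsf{Calls}(d,v,v')\Rightarrow\mathsf{Works}(d,v')\big)
\end{aligned}$$
In the flat form, put $d$ first in every fresh wide PRV. All wide PRVs of an instance then have the same first argument, and so do all PRVs along a path of adjacent PRVs. If this argument is an LV, they form no triangle or drift. If it is $*$, each PRV has at most two LVs, so they form no drift. They form no triangle either: only the first two frames retain three LVs, and each has just two PRVs. The theory is therefore anchored.

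**Proposition 1.** The anchored theories strictly contain each of the following: $S^2FO^2$; $C^2$ with modular counting; and $U_1$, even when its quantifier blocks are replaced by counting quantifiers.

Membership in $RU$ depends on the signs of literals, through unit propagation, so $RU$ is not defined by patterns. The next statement combines it with Theorem 1.

**Proposition 2.** Let $\beta=\beta_0\wedge\beta_1$. Suppose that $\alpha\wedge\beta_0$ is anchored and shares with $\beta_1$ only predicates of arity at most one. Suppose also that the WFOMC of $\beta$ is computable in polynomial time given any assignment to all ground atoms of arity at most one. Then $\alpha\wedge\beta$ is domain-liftable.

The assumption on $\beta$ is the property of $RU$ on which the proof in [5] relies. For a theory in $S^2RU$, let $\alpha$ be its two-literal clauses, and let $\beta_0$ be the other clauses that mention a predicate of $\alpha$. Each frame of $\alpha\wedge\beta_0$ has at most two wide PRVs, each with two LVs, so $\alpha\wedge\beta_0$ is anchored. The liftability of $S^2RU$ is thus a special case.

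**Proposition 3.** Whether $T$ is anchored can be decided in time $5^v|T|^{O(1)}$, where $v$ is the largest number of LVs in a frame. In particular, the test is independent of the domain size.

## 5 Discussion

In the usual encoding of a quantifier-free Markov logic network, each sentence has an auxiliary PRV containing all its LVs. All wide PRVs of the sentence are adjacent to that PRV, so the rewriting step of our algorithm (Lemma 3) is never needed. For such patterns, Theorems 1 and 2 are a completeness result. Either shattering, lifted case-analysis and lifted decomposition on sets of LVs solve the pattern, or it supports a $\#P_1$-hard theory.

The dichotomy classifies patterns, not individual theories. S4 and symmetric transitivity have triangles, yet domain recursion lifts them because of their particular signs [5]. For the same reason, our results do not subsume those on special axioms [14].

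The hard theories of Theorem 2 use one population and equality, and their weights are part of the input. Without equality, or with typed patterns, there are further tractable cases, such as the $\gamma$-acyclic queries without self-joins of [2]. We have not optimized the degree of the polynomial in Theorem 1, and we report no experiments.

## 6 Conclusion

Triangles and drifts are the only obstacles to lifted inference at the level of patterns. Excluding them gives one liftability theorem that covers $S^2FO^2$, $C^2$ and $U_1$ and extends $S^2RU$. Natural next questions are whether Theorem 2 holds with fixed weights, and which typed patterns are liftable.

## 7 Proofs of the Theorems, Propositions, and Lemmas

### 7.1 Proof of Lemma 1

The indicator of an ultimately periodic set, as a function of $c\in\mathbb N$, is a finite linear combination of functions $\zeta^c$, with $\zeta$ a root of unity, and point indicators $[c=k]$. With a formal variable $\varepsilon$ and $0^0=1$,
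$$\frac{\varepsilon^{-k}}{k!}\sum_{i=0}^k(-1)^{k-i}\binom ki(i\varepsilon)^c=S(c,k)\,\varepsilon^{c-k},$$
where $S(c,k)$ is a Stirling number of the second kind. The right side is a polynomial in $\varepsilon$ with constant term $[c=k]$.

Apply this to $M$ and to its complement. We obtain finitely many triples $(b_j,\lambda_j,t_j)$, where $b_j$ is a truth value and $\lambda_j,t_j$ are Laurent polynomials in $\varepsilon$ over a fixed cyclotomic field. For each truth value $b$ and each $c$, the sum
$$F_b(c)=\sum_{j:\,b_j=b}\lambda_jt_j^{\,c}$$
is a polynomial in $\varepsilon$. Its constant term is $1$ if $b$ is the truth value of "$c\in M$", and $0$ otherwise.

Replace (1) by universal sentences stating that exactly one $\mathsf P_j(\bar x)$ holds, and that for all $j$,
$$\mathsf P_j(\bar x)\Rightarrow(\mathsf P(\bar x)\Leftrightarrow b_j),\qquad \mathsf R_j(\bar x,\bar y)\Leftrightarrow\big(\mathsf P_j(\bar x)\wedge\mathsf R(\bar x,\bar y)\big).$$
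In the new generating polynomial, substitute $\lambda_j$ for $X_{\mathsf P_j}$ and $t_j$ for $X_{\mathsf R_j}$.

Fix an interpretation of the old predicates, and let $c(\bar x)$ be the number of $\bar y$ with $\mathsf R(\bar x,\bar y)$. The extensions of this interpretation contribute the factor $\prod_{\bar x}F_{\mathsf P(\bar x)}(c(\bar x))$. Its constant term is $1$ if (1) holds, and $0$ otherwise. So the constant term in $\varepsilon$ is the old generating polynomial. The argument treats each old interpretation separately and does not depend on the ranges of $\bar x$ and $\bar y$. ∎

### 7.2 Proof of Theorem 1

Lemma 1 introduces only copies of PRVs within one frame. We may therefore assume that the theory is universal, with an anchored pattern $\Pi$. This pattern stays fixed throughout the proof.

Let $K$ be a set of individuals, used as constants. A **$K$-theory** consists of:

- a finite list of PRVs with constants from $K$, taken up to renaming of LVs;
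- finitely many sentences $\forall\bar x:\varphi$, where $\varphi$ is a Boolean combination of listed PRVs.

In a $K$-theory, *LVs range over pairwise distinct individuals outside $K$*. Its ground atoms are the groundings of the listed PRVs, and its generating polynomial has one variable per listed PRV. Its **width** is the largest number of LVs in a listed PRV.

A **$K$-instance** of a frame of $\Pi$ is obtained by substituting LVs and constants from $K$ for its LVs. A $K$-theory **respects** $\Pi$ if the wide PRVs of each sentence, if there are any, lie in one $K$-instance.

Split each predicate and each sentence of the given theory according to which arguments or LVs are equal. This produces an $\emptyset$-theory that respects $\Pi$. It suffices to prove the following claim, by induction on the width $w$.

*Claim. The generating polynomial of any fixed $K$-theory $T$ that respects $\Pi$ is computable in time polynomial in $n$.*

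**Base case.** A **cell** is a truth assignment to the listed PRVs that have exactly one LV. An assignment $\sigma$ to the groundings of all narrow PRVs consists of values for the LV-free PRVs and a cell for each individual outside $K$.

Up to permutations of $\Delta\setminus K$, the assignment is determined by those values and the cell sizes. There are thus polynomially many classes of assignments. The size of each class is a multinomial coefficient, and its members contribute equally. For one representative of each class, we check all groundings of the sentences that have no wide PRV. If $w\le1$, this computes the generating polynomial.

**Kernels.** Now let $w\ge2$. Form the graph on all wide PRVs with constants from $K$, joining two of them if they lie in one $K$-instance and share at least two LVs. Replacing every constant by $*$ turns $K$-instances into instances and preserves LV sets. Hence no $K$-instance contains a triangle, and this graph contains no drift.

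The **kernel** $\kappa(a)$ is the set of LVs that occur in every PRV of the connected component of $a$. Kernels commute with renaming of LVs.

**Lemma 2.** Every wide PRV has a nonempty kernel. Moreover, every sentence of $T$ satisfies one of the following.

1. All its wide PRVs have the same kernel.
2. All its wide PRVs have exactly two LVs, one of which is a common LV $x$. They have the same kernel once the other LV of each is renamed to $y$.
3. The LV sets of its wide PRVs are two disjoint pairs, and $\kappa(a)=\mathrm{lv}(a)$ for each such PRV $a$.

**Lemma 3.** Computing the generating polynomial of $T$ reduces in polynomial time to computing that of a $K$-theory $T'$ of width $w$ with the following properties.

- Each sentence of $T'$ belongs to $T$ or has at most two LVs.
- Each wide PRV of $T'$ is assigned a nonempty subset of its LVs, again called its kernel, compatibly with renaming.
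- In each sentence of $T'$, all wide PRVs have the same kernel.

**Decomposition.** Enumerate and check representatives $\sigma$ for $T'$ as in the base case. A grounding of a wide PRV maps its kernel to a set $L\subseteq\Delta\setminus K$ with $1\le|L|\le w$. Call $L$ the **block** of this ground atom.

By Lemma 3, the wide atoms of any ground sentence lie in one block. Given $\sigma$, the sum over the wide atoms therefore factorizes as
$$\prod_LZ_L(\sigma).$$
Here $Z_L(\sigma)$ is the generating polynomial of those assignments to block $L$ that, together with $\sigma$, satisfy the ground sentences of that block. There are $O(n^w)$ factors.

To compute one factor, define a $(K\cup L)$-theory $T_L$ as follows.

- Take the wide PRVs of $T'$ whose kernel has size $|L|$, and the sentences containing them. Substitute the elements of $L$ for the kernel in all bijective ways.
- List also the narrow PRVs of $T'$, and the results of substituting an element of $L$ into them.
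- For each cell of $T'$, add a unary predicate and a sentence defining it to hold exactly on that cell.

The PRVs of the first item ground to exactly the atoms of block $L$. Each has lost an LV, so $T_L$ has width at most $w-1$. Also, $T_L$ respects $\Pi$. Sentences from $T$ have only undergone a substitution, and all other sentences now have at most one LV.

Up to the names of constants, $T_L$ depends only on $|L|$. By induction, its generating polynomial is computable in polynomial time.

The assignment $\sigma$ determines a monomial in the variables of the last two items. Extract the coefficient of this monomial. The narrow assignments that give this monomial are exactly the images of $\sigma$ under permutations of $\Delta\setminus(K\cup L)$, and they contribute equally. Divide by their number, which is a multinomial coefficient. Finally, replace the variable of each PRV from the first item by the variable of the PRV it came from. The result is $Z_L(\sigma)$.

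Altogether we perform polynomially many operations on polynomials with a fixed number of variables, polynomial degree, and coefficients of polynomial length. This proves the claim. ∎

### 7.3 Proof of Lemma 2

**Kernels are nonempty.** Let $x\in\mathrm{lv}(a)\setminus\kappa(a)$. Some path leads from $a$ to a PRV $b$ that does not contain $x$. Let $x'$ be any LV not on this path. Exchanging $x$ and $x'$ fixes $b$, so $a$ is connected, through $b$, to the PRV obtained from $a$ by renaming $x$ to $x'$.

If $\kappa(a)$ were empty, the kernel would be empty throughout the component. We could then replace all LVs of $a$ by new ones, one after another. This would give a drift.

**A PRV with at least three LVs.** Suppose a sentence contains $a$ with $|\mathrm{lv}(a)|\ge3$, and let $b$ be another of its wide PRVs. We show that $\kappa(a)=\kappa(b)$. This is immediate if they share two LVs. In the other cases we use the fact that $K$-instances are closed under substituting LVs for LVs.

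Suppose they share exactly one LV $x$. Choose $q\in\mathrm{lv}(b)\setminus\{x\}$. For $p\in\mathrm{lv}(a)\setminus\{x\}$, substituting $p$ for $q$ fixes $a$ and turns $b$ into a renaming $b_p$ adjacent to $a$. Thus
$$\kappa(a)=\kappa(b_p)\subseteq\{x,p\}.$$
There are at least two choices of $p$, so $\kappa(a)=\{x\}$. Then $\kappa(b_p)=\{x\}$, and hence $\kappa(b)=\{x\}$.

Suppose they share no LV. Substituting any two LVs of $a$ for two LVs of $b$ shows that $\kappa(a)$ lies in every two-element subset of $\mathrm{lv}(a)$. It is then empty, which is impossible. So the sentence satisfies (1).

**All wide PRVs have two LVs.** View their LV sets as the edges of a simple graph. Three edges without a common vertex form a triangle, a path, a two-edge path plus a disjoint edge, or three disjoint edges. In each case, identifying vertices maps them onto the three sides of a triangle, which is excluded. So any three edges share a vertex, and the graph is a star or a pair of disjoint edges.

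For a star with centre $x$, substitute $y$ for all leaves. The resulting PRVs are pairwise adjacent, which gives (2).

For disjoint edges, let $a(x,y)$ and $b(u,v)$ be PRVs on the two edges. Then $a(x,y)$ is adjacent to both $b(x,y)$ and $b(y,x)$. The common kernel is therefore invariant under exchanging $x$ and $y$. Being nonempty, it equals $\{x,y\}$, which gives (3). ∎

### 7.4 Proof of Lemma 3

Keep the sentences of type (1). For each other sentence $\forall\bar x:\varphi$, write $\neg\varphi$ as a disjunction of conjunctions $\gamma$ of literals. We express with two LVs that $\gamma$ has no satisfying grounding. Stars and pairs of disjoint edges are also the graphs whose subgraph counts are determined by $C^2$ [1]. Here we need fixed formulas that preserve kernels.

**Type (2).** Let $y_1,\dots,y_m$ be all LVs other than $x$, and write
$$\gamma=\theta_0(x)\wedge\bigwedge_i\theta_i(x,y_i).$$
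The $y_i$ must take distinct values. By Hall's marriage theorem, $\gamma$ has no satisfying grounding if and only if
$$\forall x:\ \theta_0(x)\Rightarrow\bigvee_{\emptyset\ne J\subseteq\{1,\dots,m\}}\exists^{<|J|}y\ \bigvee_{i\in J}\theta_i(x,y),$$
where $y$ ranges outside $K\cup\{x\}$. Flatten this sentence using PRVs $\mathsf P_J(x)$ and $\mathsf R_J(x,y)$, and apply Lemma 1. By Lemma 2, the wide PRVs in the formulas $\theta_i(x,y)$ have one common kernel. Give the same kernel to each $\mathsf R_J(x,y)$ and its copies.

**Type (3).** Let the two pairs be $\{x,y\}$ and $\{u,v\}$. Refine the disjunction so that $\gamma$ specifies the cell of every LV. Let $E$ be the undirected graph on $\Delta\setminus K$ whose edges are the pairs that satisfy, in some order, the literals of $\gamma$ containing $x$ or $y$. Define $E'$ likewise from $u,v$. Then $\gamma$ has a satisfying grounding exactly when:

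- its LV-free literals hold;
- each cell has at least as many individuals as $\gamma$ has LVs of that cell;
- some edge of $E$ is disjoint from some edge of $E'$.

The first two conditions need at most one LV. The third fails exactly when every edge of $E$ is a vertex cover of $E'$. We express this with the high-degree rule for vertex covers [3].

Call an individual *big* if its $E'$-degree is at least three, and let $h$ be the number of big individuals. Let $E''$ consist of the $E'$-edges with no big endpoint, and let $\delta(x)\le2$ be the $E''$-degree of $x$. A vertex cover of size two contains all big individuals. So $\{x,y\}$ covers $E'$ if and only if
$$[x\text{ is big}]+[y\text{ is big}]=h\qquad\text{and}\qquad\delta(x)+\delta(y)-[\{x,y\}\in E'']=|E''|.$$
Only the values $h\le2$ and $|E''|\le4$ can satisfy these equations. Moreover,
$$2|E''|=\#\{x:\delta(x)=1\}+2\,\#\{x:\delta(x)=2\}.$$
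The condition is therefore a finite Boolean combination of two-variable counting formulas. Each quantifier counts either individuals outside $K$ or, for a given $x$, individuals outside $K\cup\{x\}$.

Flatten, apply Lemma 1, and give each new wide PRV both its LVs as kernel. By Lemma 2, the old wide PRVs in these sentences have that kernel too. ∎

### 7.5 Proof of Theorem 2

We first put Fact 1 into a form that never uses $\mathsf R(y,x)$.

**Lemma 4.** There is a quantifier-free formula $\theta(x,y)$ with the following properties. It is built from $x=y$, predicates of arity at most one, and binary PRVs $\mathsf R(x,y)$ with the arguments in this order, among them $\mathsf U_1(x,y)$ and $\mathsf U_2(x,y)$. Let $H(k)$ be the generating polynomial of those models of $\forall x,y:\theta$ on $k$ individuals in which $\mathsf U_1$ and $\mathsf U_2$ are strict linear orders. Then computing $H(k)$ is $\#P_1$-hard, even if $k$ is never a multiple of $3$.

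The next lemma replaces transitivity by conditions on degrees. For a binary relation $R$, let $\mathrm{out}_R$ and $\mathrm{in}_R$ denote its out-degrees and in-degrees.

**Lemma 5.** Let $|D|=k$ with $3\nmid k$, and let $U$ be an irreflexive relation on $D$. Put $f(d)=k-1-\mathrm{out}_U(d)$ and $g(d)=\mathrm{in}_U(d)$. Let $W$ and $W'$ be $0/1$ matrices with rows and columns indexed by $D\times\{0,1,2\}$. Consider these conditions:

- (a) $\sum_df(d)^e=\sum_dg(d)^e=\sum_{i=0}^{k-1}i^e$ for $e=1,2$.
- (b) In $W$, row $(d,s)$ has sum $3k-1-sk-f(d)$, and column $(d,s)$ has sum $3g(d)+s$.
- (c) In $W'$, column $(d,s)$ has sum $3k-1-sk-g(d)$, and row $(d,s)$ has sum $3f(d)+s$.

If $U$ is a strict linear order, then (a)–(c) hold for exactly one pair $(W,W')$. Otherwise they hold for no pair.

We now compute $H(k)$ from the generating polynomial of a fixed universal theory conforming to $\Pi$. Converting that theory to clauses preserves its models and its conformity.

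**Working with instances.** Use $k+1$ individuals and a unary predicate $\mathsf O$. Keep only the monomials with $|\mathsf O|=1$, and divide by $k+1$. We may then regard the individual $o$ satisfying $\mathsf O$ as fixed. Let $D$ be the set of the other $k$ individuals.

Let $a$ be a PRV with $r$ LVs, possibly containing $*$. Read $*$ as $o$, and let the LVs range over $D$. A fresh copy of the predicate of $a$ then represents an $r$-ary relation on $D$. We call it a *copy of $a$*.

Consider any Boolean condition on copies of PRVs from one instance, together with equalities and predicates of arity at most one. A conforming sentence can impose it for all values of the LVs in $D$. To do so, write the condition on the frame itself, under these premises:

- $\mathsf O(x)$ for each LV sent to $*$;
- $\neg\mathsf O(x)$ for each other LV;
- $x=x'$ for LVs that the substitution identifies.

A copy of $a$ will be used only at $a$ and at PRVs obtained from $a$ by substituting LVs for LVs. Its remaining ground atoms are unconstrained, as are the atoms at $o$ of the unary predicates of $\theta$. These atoms contribute known powers of $1+X_{\mathsf F}$, which we divide out.

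**Case 1: $\Pi$ has a triangle.** Write its PRVs as $A(x,y)$, $B(y,z)$ and $C(x,z)$. Represent the binary predicates of $\theta$ by copies of $A$. Impose $\theta$ and the irreflexivity of $\mathsf U_1$ and $\mathsf U_2$.

Let $A_i$ be the copy representing $\mathsf U_i$, and take copies $B_i$ of $B$ and $C_i$ of $C$. Impose
$$A_i(x,y)\Leftrightarrow C_i(x,y),\qquad B_i(x,z)\Leftrightarrow C_i(x,z),\qquad A_i(x,y)\wedge B_i(y,z)\Rightarrow C_i(x,z).$$
The first condition lies in the instance obtained by sending $z$ to $y$. The second lies in the instance obtained by sending $y$ to $x$.

The three copies now coincide, and $\mathsf U_i$ is a strict partial order. It is linear exactly when $|\mathsf U_i|=\binom k2$. Selecting these monomials and setting the auxiliary variables to $1$ gives $H(k)$.

**Case 2: $\Pi$ has a drift.** Take a shortest drift $a_0,\dots,a_m$. Necessarily $m\ge2$.

For each LV, give a separate new name to every maximal run of consecutive PRVs containing it. This renaming is well defined and injective on each consecutive pair, so the result is still a shortest drift. Each LV now occurs in an interval of the sequence.

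By minimality, $a_0$ and $a_{m-1}$ share an LV $y$, and $a_1$ and $a_m$ share an LV $x$. Choose $z\ne y$ shared by $a_0$ and $a_1$, and $w\ne x$ shared by $a_{m-1}$ and $a_m$. These four LVs are distinct because $a_0$ and $a_m$ share none. Send all other LVs to $*$. We obtain a drift with
$$a_0=B(y,z),\qquad a_m=C(w,x),$$
$$x,y\in\mathrm{lv}(a_t)\ \text{ for }0<t<m,\qquad z\in\mathrm{lv}(a_1),\qquad w\in\mathrm{lv}(a_{m-1}).\tag{2}$$

We need the binary relations of $\theta$. For each $\mathsf U_i$, we also need eighteen binary relations that encode the $k\times k$ blocks of $W$ and $W'$ in Lemma 5. Represent each of these relations $R$ by a copy $B_R$ of $B$. Impose $\theta$ and the irreflexivity of $\mathsf U_1$ and $\mathsf U_2$.

We apply three substitutions to the drift:

| | $y$ | $w$ | $z$ | $x$ |
|---|---|---|---|---|
| $\tau_1$ | $r$ | $r$ | $c$ | $c$ |
| $\tau_2$ | $r$ | $r$ | $c$ | $c'$ |
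| $\tau_3$ | $r$ | $r'$ | $c$ | $c$ |

Under each of them, consecutive PRVs still lie in a common instance.

*Substitution $\tau_1$.* Every PRV has LV set $\{r,c\}$. For each $R$, start from $B_R(r,c)$, take fresh copies of $\tau_1a_1,\dots,\tau_1a_m$, and declare consecutive copies equivalent. The last of them is a copy $C_R$ of $C$ that also represents $R$.

*Substitution $\tau_2$.* Each of $\tau_2a_1,\dots,\tau_2a_m$ contains $r$ and $c'$. Moreover, $\tau_2a_1$ has LV set $\{r,c,c'\}$. For a pair of relations $R,R'$, start from $C_{R'}(r,c')$ and chain equivalences through fresh copies of $\tau_2a_{m-1},\dots,\tau_2a_1$. These equivalences have a unique solution, in which each copy holds exactly when $R'(r,c')$ does.

Define one more copy of $\tau_2a_1$ as the conjunction of the last copy in this chain and $B_R(r,c)$. It holds on $(r,c,c')$ exactly when $R(r,c)\wedge R'(r,c')$. Its cardinality is therefore
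$$\sum_{d\in D}\mathrm{out}_R(d)\,\mathrm{out}_{R'}(d).\tag{3}$$

*Substitution $\tau_3$.* Each of $\tau_3a_0,\dots,\tau_3a_{m-1}$ contains $r$ and $c$, and $\tau_3a_{m-1}$ has LV set $\{r,r',c\}$. Carry $B_R(r,c)$ forward to $\tau_3a_{m-1}$ in the same way, and conjoin it there with $C_{R'}(r',c)$. This defines a relation of cardinality
$$\sum_{d\in D}\mathrm{in}_R(d)\,\mathrm{in}_{R'}(d).\tag{4}$$

Do this for all pairs $R,R'$, including $R=R'$. All added copies are uniquely determined by the relations $B_R$. Each monomial of the generating polynomial now records every $|R|$ and all the sums (3) and (4).

These numbers determine whether condition (a) of Lemma 5 holds. Each part of (b) and (c) says that some affine expression vanishes at every $d\in D$. The expression involves only out-degrees of $d$, or only in-degrees of $d$, and its coefficients are determined by $k$. It vanishes everywhere if and only if the sum of its squares over $D$ is zero. On expansion, that sum is determined by $k$, the cardinalities $|R|$, and (3) or (4).

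We can therefore select the monomials for which (a)–(c) hold for both $\mathsf U_1$ and $\mathsf U_2$. Set the auxiliary variables to $1$. By Lemma 5, the result is $H(k)$. ∎

### 7.6 Proof of Lemma 4

Flatten the sentence of Fact 1 and apply Lemma 1. We obtain a sentence $\forall x,y:\psi(x,y)$ with $\psi$ quantifier-free and all arities at most two. It is $\#P_1$-hard when its predicates $\le_1$ and $\le_2$ are linear orders. The cardinalities of these two predicates depend only on the domain size, so we ignore their variables.

To avoid multiples of $3$, add a unary predicate $\mathsf{In}$. Require $\psi(x,y)$ only when $\mathsf{In}(x)\wedge\mathsf{In}(y)$. Require each old atom, other than those of the two orders, to be false unless all its arguments satisfy $\mathsf{In}$.

On $k\ge n$ individuals, the coefficient of $X_{\mathsf{In}}^n$ is $\binom kn(k!/n!)^2$ times the old polynomial on $n$ individuals. This is because each order on the $n$ chosen individuals has $k!/n!$ extensions. One of $k=n$ and $k=n+1$ is not a multiple of $3$. Call the modified formula $\psi$ again.

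Let $\mathsf U_i$ be the strict part of $\le_i$. Replace every other binary predicate $\mathsf R$ by three predicates, with these intended meanings:
$$\mathsf R^+(x,y)\equiv\mathsf U_1(x,y)\wedge\mathsf R(x,y),\qquad\mathsf R^-(x,y)\equiv\mathsf U_1(x,y)\wedge\mathsf R(y,x),\qquad\mathsf R^0(x)\equiv\mathsf R(x,x).$$
Let $\theta$ state that $\mathsf R^+(x,y)$ and $\mathsf R^-(x,y)$ each imply $\mathsf U_1(x,y)$, and that
$$x=y\Rightarrow\psi(x,x),\qquad\mathsf U_1(x,y)\Rightarrow\psi(x,y)\wedge\psi(y,x).$$
In these two conclusions, make the following replacements:

- $\mathsf R(x,y)$ becomes $\mathsf R^+(x,y)$, and $\mathsf R(y,x)$ becomes $\mathsf R^-(x,y)$;
- $\mathsf R(x,x)$ becomes $\mathsf R^0(x)$, and likewise for $y$;
- $x\le_iy$ becomes $\mathsf U_i(x,y)$, and $y\le_ix$ becomes $\neg\mathsf U_i(x,y)$;
- $x\le_ix$ and $y\le_iy$ become true.

Every pair of distinct individuals satisfies $\mathsf U_1$ in exactly one direction. The old and new models are therefore in bijection, with $|\mathsf R|=|\mathsf R^+|+|\mathsf R^-|+|\mathsf R^0|$. ∎

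### 7.7 Proof of Lemma 5

We use a weighted form of the necessary condition in the Gale–Ryser theorem [11]. Let $A$ be an $N\times N$ matrix with entries in $\{0,1\}$, indexed from $0$, and let $A^\circ_{pq}=[p<q]$. For every nondecreasing sequence $\phi$,
$$\sum_{p,q}(A_{pq}-A^\circ_{pq})(\phi_q-\phi_p)\le0,\tag{5}$$
because no term is positive.

It follows that $A^\circ$ is the only $0/1$ matrix with row sums $N-1-p$ and column sums $q$. Indeed, for any such $A$ and $\phi_q=q$, the sum in (5) is zero. So $A$ and $A^\circ$ agree off the diagonal, and the row sums settle the diagonal.

**Linear orders satisfy the conditions.** If $U$ is a strict linear order, then $f=g$ is its rank function, and (a) holds. Both $(d,s)\mapsto sk+f(d)$ and $(d,s)\mapsto3f(d)+s$ are bijections onto $\{0,\dots,3k-1\}$. By the preceding paragraph, (b) and (c) each have exactly one solution.

**The conditions force a linear order.** Assume (a)–(c). Sort the values of $f$ and $g$ as $f_0\le\dots\le f_{k-1}$ and $g_0\le\dots\le g_{k-1}$. Put $\xi_i=f_i-i$ and $\eta_j=g_j-j$. We show that $\xi=\eta=0$.

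The conditions are symmetric under exchanging $f$ with $g$ and $W$ with the transpose of $W'$. We may thus assume $\|\eta\|\ge\|\xi\|$ in the Euclidean norm. Condition (a) gives
$$\sum_i\xi_i=0,\qquad\sum_ii\,\xi_i=-\tfrac12\|\xi\|^2,\qquad\sum_jg_j\eta_j=\tfrac12\|\eta\|^2.\tag{6}$$

Number the row $(d,s)$ of $W$ by $p=sk+i$, where $i$ is the position of $d$ in the sorted list for $f$. Number the column $(d,s)$ by $q=3j+s$, where $j$ is the position of $d$ in the sorted list for $g$. By (b), the matrix $W-A^\circ$, with $N=3k$, has row sums $-\xi_{p\bmod k}$ and column sums $3\eta_{\lfloor q/3\rfloor}$.

Apply (5) with $\phi_q=g_{\lfloor q/3\rfloor}=\lfloor q/3\rfloor+\eta_{\lfloor q/3\rfloor}$. This yields
$$9\sum_jg_j\eta_j\;+\;\sum_p\lfloor p/3\rfloor\,\xi_{p\bmod k}\;+\;\sum_p\eta_{\lfloor p/3\rfloor}\,\xi_{p\bmod k}\;\le\;0.$$
By (6), the first term is $\frac92\|\eta\|^2$.

Since $3\nmid k$, the numbers $i$, $k+i$ and $2k+i$ have distinct residues modulo $3$. Hence $\sum_{s=0}^2\lfloor(sk+i)/3\rfloor=i+k-1$. By (6), the second term is $-\frac12\|\xi\|^2$.

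Each coordinate of $\xi$ and of $\eta$ occurs three times in the third term. By Cauchy–Schwarz, that term is at least $-3\|\eta\|\|\xi\|$. Altogether,
$$0\ \ge\ \tfrac92\|\eta\|^2-\tfrac12\|\xi\|^2-3\|\eta\|\|\xi\|\ \ge\ \|\eta\|^2.$$
Thus $\eta=\xi=0$, and $f$ and $g$ are bijections onto $\{0,\dots,k-1\}$.

By the uniqueness of $A^\circ$ for $N=k$, we have $U(d,d')$ if and only if $f(d)<g(d')$. Irreflexivity gives $f(d)\ge g(d)$ for all $d$. The sums of $f$ and $g$ are equal, so $f=g$, and $U$ is a strict linear order. ∎

### 7.8 Proof of Proposition 1

In $S^2FO^2$, and in the flat form of a $C^2$ sentence with modular counting, every PRV has at most two LVs. Adjacent PRVs therefore have the same LVs, so there is no drift. Each frame has at most two LVs or at most two wide PRVs, so there is no triangle.

In $U_1$, a quantifier block leaves at most one LV free, and the wide PRVs directly under a block all have the same LV set [8]. Flatten every block, including the outermost. The fresh PRVs $\mathsf P(\bar x)$ are narrow. The wide PRVs of a frame are then at most one fresh PRV $\mathsf R(\bar x,\bar y)$, which contains all LVs of the frame, and original PRVs with one common LV set. So there is no triangle.

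Each fresh predicate $\mathsf R$ meets other wide PRVs in only one frame, and its arguments determine the instance of that frame. Hence all original PRVs along a path have the same LV set, and the fresh PRVs on the path contain this set. So there is no drift.

For strictness, Example 2 is anchored and belongs to none of the three classes. Its first clause has four LVs and two ternary PRVs with different LV sets. ∎

### 7.9 Proof of Proposition 2

As in Section 7.2, it suffices to treat polynomially many representative assignments $\sigma$ to the atoms of arity at most one. Let $Z_\sigma(T)$ be the weighted count, over the predicates of $T$ of higher arity, of the models of $T$ extending $\sigma$. Then
$$Z_\sigma(\alpha\wedge\beta)=Z_\sigma(\alpha\wedge\beta_0)\,Z_\sigma(\beta_1).$$

For anchored $T$, Theorem 1 computes $Z_\sigma(T)$. Add a defined predicate for each truth assignment to the unary predicates, extract the coefficient determined by $\sigma$, and divide by the multinomial coefficient. This applies to both $\alpha\wedge\beta_0$ and $\beta_0$.

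If no model of $\beta_0$ extends $\sigma$, the product is zero. Otherwise, temporarily give weight $1$ to all higher-arity literals of $\beta_0$. Then $Z_\sigma(\beta_0)>0$, and $Z_\sigma(\beta_1)=Z_\sigma(\beta)/Z_\sigma(\beta_0)$ is computable by assumption. ∎

### 7.10 Proof of Proposition 3

By (2), a pattern that has a drift has one using only four LVs and $*$. A triangle needs only three LVs and $*$. Enumerate the at most $5^v$ instances of each frame over $\{x,y,z,w,*\}$, and test each for a triangle. Then compute the components of the adjacency graph on their wide PRVs, and test whether some component contains two disjoint LV sets. ∎

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On Weisfeiler–Leman invariance: Subgraph counts and related graph properties. *Journal of Computer and System Sciences*, 113, 2020.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

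[3] J. F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM Journal on Computing*, 22, 1993.

[4] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10, 1935.

[5] S. M. Kazemi, A. Kimmig, G. Van den Broeck, and D. Poole. New liftable classes for first-order probabilistic inference. In *NIPS*, 2016. arXiv:1610.08445.

[6] S. M. Kazemi and D. Poole. Knowledge compilation for lifted probabilistic inference: Compiling to a low-level language. In *KR*, 2016.

[7] Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

[8] A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. In *LICS*, 2018.

[9] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research*, 70, 2021.

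[10] D. Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[11] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

[12] S. Sun, A. Klipfel, O. Kuželka, Y. Wang, and Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.

[13] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis, and H. Blockeel. Completeness results for lifted variable elimination. In *AISTATS*, 2013.

[14] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, and O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

[15] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*, 2011.

[16] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.

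[17] G. Van den Broeck, N. Taghipour, W. Meert, J. Davis, and L. De Raedt. Lifted probabilistic inference by first-order knowledge compilation. In *IJCAI*, 2011.
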